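\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, fullpage}

\newcommand{\reals}{\mathbf{R}}
\newcommand{\E}{\mathop{\mathbf{E}}}
\newcommand{\eps}{\varepsilon}

\title{T\^atonnement for Convex Network Flows:\\ Many Rounds, Few Price Changes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how quickly the convex flow problem on $n$ nodes can be solved by local price adjustment. The edges have concave utilities and arbitrary compact convex flow sets containing zero. We ask for a flow that is short by at most a fraction $\delta$ of each node's capacity and that nearly matches the best utility available when every node loses a fraction $\eps$ of its traffic. We first give a deterministic t\^atonnement that takes $O(\Lambda/(\eps^2\delta))$ rounds, in which each node changes its price only $O(\Lambda^2/\eps^2)$ times, where $\Lambda$ is logarithmic in $n/(\eps\delta)$. We then show that the rounds cannot be avoided: on networks with two large edges, every protocol with messages of polynomial length needs $\Omega(\min\{1/\delta, n^{1/3}\}/\log n)$ rounds, whether or not it uses prices. For constant $\eps$ and $\delta \ge n^{-1/3}$, this determines the round complexity up to logarithmic factors. Finally, in continuous time and exact arithmetic, we give an asynchronous, accelerated t\^atonnement that reaches an approximate equilibrium at every node and edge after $O(\Lambda^2/\eps)$ expected revisions per node.
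\end{abstract}

\section{Introduction}
The convex flow problem~\cite{DAE24} models networks whose edges may touch many nodes and may convert inputs to outputs nonlinearly. Examples include power grids, wireless networks and collections of financial markets. Once each node has a price, the problem splits into one subproblem per edge. Diamandis and Angeris~\cite{DA24} end their study of its geometry by asking whether this structure leads to efficient distributed, possibly asynchronous, t\^atonnement algorithms, and at what rate such algorithms can converge.

For packing and covering linear programs, polylogarithmically many rounds suffice for any fixed relative accuracy. (See~\cite{LN93, You14, BGW26} and references therein.) For markets, rates are known under assumptions on demand~\cite{CF08, CCD13}. In a general network, however, edges both consume and produce, and the traffic through a node at a solution may be a tiny, unknown fraction of its capacity. The standard multiplicative weights analyses for general convex blocks~\cite{PST95, Kol26} then pay for the \emph{width}, which is roughly the ratio of capacity to tolerated error. We write this ratio as $1/\delta$. In this paper, we show that the width must be paid in rounds, but need not be paid in price changes.

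We begin with a simple deterministic t\^atonnement. For fixed relative accuracy $\eps$ it runs for about $1/\delta$ rounds, but each node is silent in all except polylogarithmically many of them. We assume only that the flow sets are compact, convex and contain zero, and that the utilities are concave and upper semicontinuous. The benchmark is the optimum of the network in which each node loses a fraction $\eps$ of its traffic.

Second, we prove that this number of rounds is optimal, up to logarithmic factors, for constant $\eps$ and $\delta \ge n^{-1/3}$. The bound applies to all randomized protocols with messages of polynomial length and unlimited local computation. In particular, no such protocol has a polylogarithmic rate on all convex flow networks. The hard networks have two edges, each incident to nearly all nodes and with exponentially many extreme points.

Finally, we accelerate the dynamics. In a continuous time model where nodes act on local random clocks, $O(1/\eps)$ revisions per node suffice, up to logarithmic factors. The final prices, rather than an average, satisfy the equilibrium conditions approximately at every node and every edge.

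\paragraph{Related work.}
Lower bounds linear in the width are known for Dantzig--Wolfe algorithms~\cite{KY15}, and the exponent $1/3$ appears in Nemirovski's bound for parallel convex optimization~\cite{Nem94}. These results, like those of~\cite{DK26}, concern algorithms that see the data through an oracle. In our model each edge knows its whole flow set and may say anything about it. Round lower bounds in such models are known for approximate welfare maximization~\cite{DNO14, ANRW15, Ass17}, but they are at most logarithmic. Polynomial trade-offs are known for some exact problems~\cite{ACK19}. Our proof uses round elimination~\cite{MNSW98, SV08}; the new step is an encoding of a long conversation in flow sets that survives constant relative errors.

Our algorithms also borrow several ideas. The lazy updates follow~\cite{You14}, and normalizing by accumulated traffic is in the spirit of~\cite{DHS11}. The accelerated process combines continuous best response dynamics~\cite{HS06} with the Poisson clocks of~\cite{EBB21}, which we make state dependent. Its regularizer resembles those of~\cite{She17, BSW19}. Width-independent $1/\eps$ rates for packing programs are due to~\cite{AO19}.

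\paragraph{Outline.}
Section~\ref{sec:setup} fixes the problem and the model. Section~\ref{sec:lazy} gives the deterministic algorithm, section~\ref{sec:lower} proves the lower bound, and section~\ref{sec:accel} gives the accelerated algorithm. Two supporting estimates are proved in the appendices.

\section{Problem set up}\label{sec:setup}
In this section, we define approximate solutions and protocols. We also describe the pricing rule shared by both algorithms.

\subsection{Problem definition}
There are $n$ nodes and $m$ edges. We write $x_{ij}$ for the flow from edge $i$ into an incident node $j$, so negative entries are inputs to the edge. Sums over $i$ or $j$ run over incident pairs. The problem is
\begin{equation}\label{eq:main}
\begin{aligned}
& \text{maximize} && \textstyle V(x) = \sum_i V_i(x_i)\\
& \text{subject to} && \textstyle y_j(x) = \sum_i x_{ij} \ge 0, \quad j = 1, \dots, n,\\
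&&& x_i \in X_i, \quad i = 1, \dots, m.
\end{aligned}
\end{equation}
Each set $X_i$ is compact, convex and contains $0$, and each $V_i : X_i \to \reals$ is concave and upper semicontinuous. We are given positive bounds $b_{ij}$ and $W$ such that $|x_{ij}| \le b_{ij}$ and $V(x) \le V(0) + W$ whenever $x_i \in X_i$ for all $i$. Every node meets some edge. The \emph{capacity} and the \emph{traffic} of node $j$ are
\[
B_j = \sum_i b_{ij}, \qquad v_j(x) = \sum_i |x_{ij}|.
\]

\paragraph{Interpretation.}
This is the bounded case of the problem in~\cite{DA24}, whose allowable flows are the downward closures of the $X_i$. A network utility $U$, restricted to a compact convex set containing zero on which it is finite, is one more edge, with flow $-y$ and utility $U(y)$. A separable $U$ on a box gives one such edge per node.

\paragraph{Approximate solutions.}
Fix $0 < \eps, \delta \le 1/10$. Let $V^\star_\eps$ be the optimal value of~\eqref{eq:main} when its constraints are tightened to $y_j(x) \ge \eps v_j(x)$, and let $z^\star$ attain it. Note that $V^\star_\eps \ge V(0)$. We call $x$, with $x_i \in X_i$ for all $i$, an \emph{$(\eps,\delta)$-solution} if
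\begin{equation}\label{eq:solution}
V(x) \ge V^\star_\eps - \delta W \qquad \text{and} \qquad y_j(x) \ge -\delta B_j, \quad j = 1, \dots, n.
\end{equation}
The tolerance $\eps$ is relative to the traffic that a node actually carries. The tolerance $\delta$ is relative to bounds that may be very loose, so it typically must be much smaller.

\paragraph{Example.}
Suppose that the utilities are nonnegative and that the edges lie in $k$ layers, with the suppliers of each node in earlier layers than its consumers. Scaling layer $l$ of an optimal flow by $(1-2\eps)^l$ satisfies the tightened constraints. In this case $V^\star_\eps$ is at least $1 - 2k\eps$ times the optimal value of~\eqref{eq:main}.

\subsection{Protocols}
The nodes and the edges are separate parties. Only edge $i$ knows $X_i$ and $V_i$, while the incidence structure and the numbers $b_{ij}, W, \eps, \delta$ are public. In one \emph{round}, every party may send a message to each of its neighbors. Local computation is unlimited, and the parties may share random bits. At the end, each edge outputs its own flow. A \emph{t\^atonnement} is a protocol in which nodes post prices and edges report best responses. We call each new posting by a node a \emph{revision}.

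\subsection{Ledgers and targets}
Define
\[
\Lambda = \log\frac{64n}{\eps\delta^2}, \qquad \alpha = \frac{\eps}{16\Lambda}, \qquad
I_j = [p_j^-, p_j^+] = \left[\frac{\delta W}{4nB_j}, \; \frac{16W}{\delta B_j}\right].
\]
For a price $\pi \in I_j$, let $u_j(\pi) = \log(p_j^+/\pi) \in [0, \Lambda]$ and $h_j(\pi) = -\alpha\pi(u_j(\pi) + 2)$. Then
\begin{equation}\label{eq:h}
-\eps\pi/8 \le h_j(\pi) < 0, \qquad h_j'(\pi) = -\alpha(u_j(\pi) + 1), \qquad h_j''(\pi) = \alpha/\pi.
\end{equation}
Node $j$ keeps a \emph{ledger} $(\hat a_j, \hat t_j)$ of accumulated surplus and traffic, with $\hat t_j > 0$ and $|\hat a_j| \le 2\hat t_j$. Its \emph{target} price $q_j$ is the minimizer over $I_j$ of
\[
M_j(\pi) = \hat a_j \pi + \hat t_j h_j(\pi).
\]
Explicitly, $q_j$ is $p_j^+\exp(1 - \hat a_j/(\alpha\hat t_j))$, clipped to $I_j$. Both algorithms start with $\hat a_j = \hat t_j$, which gives $q_j = p_j^-$ and $0 \le M_j(\pi) \le \hat t_j\pi$.

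\paragraph{Stability.}
Adding an entry $(a,t)$ with $|a| \le 2t$ to the ledger changes $\hat a_j/\hat t_j$ by $(a - t\hat a_j/\hat t_j)/(\hat t_j + t)$. The new target $q_j'$ therefore satisfies
\begin{equation}\label{eq:stable}
\left|\log\frac{q_j'}{q_j}\right| \le \frac{4}{\alpha}\cdot\frac{t}{\hat t_j + t}.
\end{equation}
In other words, a target can move only as fast as the logarithm of the accumulated traffic grows.

\section{A lazy t\^atonnement}\label{sec:lazy}
In this section, we show that it is enough for each node to post its target whenever that target has moved noticeably.

\paragraph{Theorem 1.}
\emph{For every instance of~\eqref{eq:main}, a deterministic t\^atonnement with messages of $O(\Lambda)$ bits finds an $(\eps,\delta)$-solution in $O(\Lambda/(\eps^2\delta))$ rounds. Each node makes $O(\eps^{-2}\Lambda\log(1/\delta))$ revisions, and an edge solves its subproblem again only after a revision at one of its nodes.}

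\paragraph{Algorithm.}
Set $\eta = \eps/40$, $R_0 = 8/(\alpha\eta)$ and $R = \lceil 8R_0/\delta\rceil$. Node $j$ starts with $\hat a_j = \hat t_j = R_0B_j$ and posts $p_j = p_j^-$. Each step $k = 1, \dots, R$ takes two rounds and proceeds as follows.
\begin{enumerate}
\item Edge $i$ chooses $x_i^k$ to maximize $V_i(z) + \sum_j p_j(z_j - (\eps/2)|z_j|)$ over $z \in X_i$. It reports $\tilde x_{ij}^k$, which is $x_{ij}^k$ rounded toward zero to a multiple of $\delta b_{ij}/8$. If none of its prices has changed, it keeps its previous flow and stays silent.
\item Node $j$ adds to its ledger the entry
\[
\textstyle a_j^k = \sum_i \tilde x_{ij}^k + \delta B_j/2, \qquad t_j^k = \sum_i |\tilde x_{ij}^k| + \delta B_j,
\]
and computes its new target $q_j^k$.
\item If $|\log(p_j/q_j^k)| > \eta$, node $j$ posts the point of the grid $\{p_j^- e^{\eta l} \mid l = 0, 1, \dots\}$ nearest to $q_j^k$ on a logarithmic scale.
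\end{enumerate}
The output is the average flow $\bar x = (1/R)\sum_k x^k$. Every message is a grid index with $O(\Lambda)$ bits.

\paragraph{Counting revisions.}
We have $|a_j^k| \le t_j^k \le 2B_j$. By~\eqref{eq:stable}, the total variation of $\log q_j$ is at most $(4/\alpha)\log(1 + 2R/R_0)$. Each revision requires a movement of at least $\eta/2$ since the previous posting, which gives the stated bound.

\paragraph{Edges.}
By~\eqref{eq:stable} and the choice of $R_0$, one step moves $\log q_j$ by at most $\eta$. The price $p_j$ used in step $k$ thus satisfies $|p_j/q_j^k - 1| \le e^{2\eta} - 1 \le \eps/16$, so that, for every real $\zeta$,
\[
q_j^k(\zeta - \eps|\zeta|) \le p_j(\zeta - (\eps/2)|\zeta|) \le q_j^k(\zeta - (\eps/4)|\zeta|).
\]
Each edge weakly prefers $x_i^k$ to $z_i^\star$, and $z^\star$ satisfies the tightened constraints. Summing over the edges gives
\[
V(x^k) + \sum_j q_j^k\left(y_j(x^k) - (\eps/4)v_j(x^k)\right) \ge V^\star_\eps.
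\]
Rounding changes $y_j$ by at most $\delta B_j/8$ and does not increase $v_j$. Using~\eqref{eq:h}, we obtain
\begin{equation}\label{eq:edges}
V(x^k) + \sum_j \left(a_j^kq_j^k + t_j^kh_j(q_j^k)\right) \ge V^\star_\eps.
\end{equation}

\paragraph{Nodes.}
Since $q_j^k$ minimizes the updated function $M_j$, step $k$ increases $\min M_j$ by at least $a_j^kq_j^k + t_j^kh_j(q_j^k)$. This minimum starts out nonnegative. At the end it is at most $\hat a_j\pi_j$ for any $\pi_j \in I_j$, and the final ledger has
\[
\hat a_j \le R_0B_j + R\left(y_j(\bar x) + (5/8)\delta B_j\right) \le R\left(y_j(\bar x) + (3/4)\delta B_j\right).
\]
Averaging~\eqref{eq:edges} over $k$ and using the concavity of $V$, we find that
\[
V(\bar x) + \sum_j \pi_j\left(y_j(\bar x) + (3/4)\delta B_j\right) \ge V^\star_\eps \quad \text{whenever } \pi_j \in I_j \text{ for all } j.
\]
With $\pi_j = p_j^-$, each term of the sum is at most $\delta W/(2n)$, which proves the first part of~\eqref{eq:solution}. If $y_j(\bar x) < -\delta B_j$ for some $j$, then changing that one price to $p_j^+$ makes its term less than $-4W$. This would give $V(\bar x) > V(0) + 3W$, which is impossible. Theorem~1 follows.

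\section{Rounds are unavoidable}\label{sec:lower}
Each node in the previous section is almost always silent, so one might hope to compress the algorithm into a few rounds. We now show that no protocol can do so. We refer to the total flow into a node as its \emph{supply} and the total flow out of it as its \emph{demand}.

\paragraph{Theorem 2.}
\emph{There is a constant $c > 0$ with the following property. Suppose a protocol uses at most $r$ rounds and messages of at most $S$ bits, and finds an $(\eps,\delta)$-solution with probability at least $2/3$ on every network with $n$ nodes and two edges. Then
\[
r \ge \frac{c\,\min\{1/\delta,\; n^{1/3}\}}{\log(2nS)} - 1.
\]
This holds even if the utilities are linear and nonnegative, the flow sets are polytopes whose vertices have entries in $\{-1,0,1,2\}$, and the output only needs to satisfy $V(x) \ge V_\eps^\star/2$ and
\begin{equation}\label{eq:weak}
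\mathrm{demand}_j \le 2\,\mathrm{supply}_j + \delta B_j, \quad j = 1, \dots, n.
\end{equation}}

\paragraph{High level outline.}
The two edges take turns choosing the steps of a path down a tree. An edge enforces its choice by supplying only the goods needed to take that step. The difficulty is that~\eqref{eq:weak} allows a factor of two at every level, which could compound. We prevent this in two ways. First, an entire path is a single extreme point of a flow set. Second, the goods attached to different vertices are almost disjoint, so a wrong path supplies almost nothing that helps other paths leave the right one.

\subsection{Following pointers}
Consider a complete binary tree of depth $D = H\beta$. Its levels $1, \dots, D$ are grouped into $H$ consecutive \emph{bands} of $\beta$ levels each, which are owned alternately by two players, Alice and Bob. For each vertex just above a band, the owner of that band holds a pointer to one of the vertex's $N = 2^\beta$ descendants at the bottom of the band. A leaf is \emph{admissible} for a player if the path to it obeys all of that player's pointers along the way. Exactly one leaf $\omega^\star$ is admissible for both. Viewing leaves as bit strings, the \emph{answer} is the last bit of $\omega^\star$.

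\paragraph{Round elimination.}
Let the pointers be independent and uniform. Suppose the players alternately send $H$ messages in total, each of $S'$ bits, starting with the player who does not own the first band. Then any guess of the answer computed from the messages satisfies
\begin{equation}\label{eq:elim}
\mathbf{Prob}(\text{the guess is correct}) \le 1/2 + (H-1)\sqrt{S'/N}.
\end{equation}
This bound is standard~\cite{MNSW98, SV08}. We include a proof in appendix~\ref{app:elim}.

\subsection{Reduction}
We now turn the pointers into a network. For each level, create $64D$ groups of $1024D$ nodes. Together with one extra node, numbered $0$, this makes $2^{16}D^3 + 1$ nodes.

\paragraph{Labels.}
Each vertex $\nu$ at level $l$ receives a \emph{label} $F(\nu)$, which consists of one node from each of the $64D$ groups of that level. For a leaf $\omega$, let $\omega_l$ be the vertex at level $l$ on the path to $\omega$, and let $\bar\omega_l$ be the sibling of $\omega_l$. We claim that the labels can be chosen so that, for all leaves $\omega$ and $\omega'$, equal or not,
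\begin{equation}\label{eq:labels}
\sum_{l \,:\, \omega_l' \ne \bar\omega_l} |F(\omega_l') \cap F(\bar\omega_l)| < D.
\end{equation}
To see this, choose all entries of all labels independently and uniformly. For a fixed pair of leaves, the left side is a sum of at most $64D^2$ independent indicators, each with mean $1/(1024D)$. It is at least $D$ with probability at most
\[
\binom{64D^2}{D}(1024D)^{-D} \le (e/16)^D < 4^{-D}.
\]
There are $4^D$ pairs, so some choice works. We fix one such choice, which is public and does not depend on the pointers.

\paragraph{Flow sets.}
Alice is edge 1 and Bob is edge 2. For a player and a leaf $\omega$, define a flow vector as follows. At each level $l$, the vector equals $2$ on the nodes of $F(\omega_l)$ if the player owns that level, and $-1$ on those nodes otherwise. Alice's vector also carries the last bit of $\omega$ at node $0$. All other entries are zero. A player's flow set is the convex hull of zero and the vectors of that player's admissible leaves.

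Alice's utility is her flow into node $0$, and Bob's utility is zero. We take $W = 1$ and $b_{ij} = 2$, so $B_j \le 4$. Note that each flow set depends only on its owner's pointers. At any level, the owner only supplies and the other player only demands.

\paragraph{If the answer is one.}
Let both players use the vector of $\omega^\star$. Every node used, other than node $0$, has supply $2$ and demand $1$, so the tightened constraints hold. Hence $V^\star_\eps = 1$, and a successful protocol returns a flow with utility at least $1/2$.

\paragraph{If the answer is zero.}
We show that every flow satisfying~\eqref{eq:weak} has utility at most $1/4$. Write each player's flow as a nonnegative combination of admissible leaves, with total weight at most one. Every leaf other than $\omega^\star$ lies below exactly one of the siblings $\bar\omega_l^\star$, counting a vertex as below itself. Let $d_l$ be the total weight that the two players put on leaves below $\bar\omega^\star_l$. Since $\omega^\star$ earns nothing, the utility is at most $\sum_l d_l$.

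No leaf below $\bar\omega_l^\star$ is admissible for the owner of level $l$, because that player's pointer into this band leads along $\omega^\star$. This has two consequences. First, each of the $64D$ nodes of $F(\bar\omega_l^\star)$ has demand at least $d_l$. Second, all supply to these nodes comes from leaves $\omega'$ with $\omega'_l \ne \bar\omega_l^\star$. By~\eqref{eq:labels}, one unit of weight on any admissible leaf supplies at most $2D$ units to the set $\bigcup_l F(\bar\omega_l^\star)$, so the total supply to this set is at most $4D$. Summing~\eqref{eq:weak} over its $64D^2$ nodes gives
\[
64D\sum_l d_l \le 8D + 64D^2 \cdot 4\delta.
\]
If $D \le 1/(32\delta)$, then $\sum_l d_l \le 1/4$, as claimed.

\paragraph{Putting it together.}
We may assume that $r \le n$. Alice simulates edge 1 and all of the nodes, and Bob simulates edge 2. One round then costs two alternating messages of $S' = n(S+1)$ bits. With two more messages, Alice announces whether her utility exceeds $1/4$. Set
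\[
H = 2r + 2, \qquad \beta = \lceil \log_2(100H^2S') \rceil = O(\log(2nS)), \qquad D = H\beta.
\]
Suppose that $D \le 1/(32\delta)$ and $2^{16}D^3 + 1 \le n$. Pad the network to $n$ nodes with nodes that carry no flow. An $(\eps,\delta)$-solution satisfies~\eqref{eq:weak}, so under either requirement in the theorem Alice's announcement equals the answer with probability at least $2/3$. But~\eqref{eq:elim} bounds this probability by $3/5$. One of the two suppositions must therefore fail, so $(2r+2)\beta$ is at least a constant times $\min\{1/\delta, n^{1/3}\}$. This proves Theorem~2.

\paragraph{Discussion.}
For constant $\eps$, $\delta \ge n^{-1/3}$ and messages of polynomial length, the bounds of Theorems~1 and~2 differ by a factor of $O(\log^2 n)$. At $\delta = n^{-1/3}$, every such protocol needs $\Omega(n^{1/3}/\log n)$ rounds, although $O(\log^2 n)$ revisions per node are enough. The proof only counts the bits that enter and leave edge 2, so a central auctioneer with the same bandwidth does not help.

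\section{Acceleration}\label{sec:accel}
Since the rounds cannot be saved, we now reduce the number of revisions. We work in continuous time, with a shared time variable, exact arithmetic and instantaneous messages. At a revision, a node announces the path that its price will follow until its next revision. The edges respond to the current prices at all times. We count revisions only, and not the local work that the edges do to follow these paths.

\paragraph{Theorem 3.}
\emph{For every instance of~\eqref{eq:main}, there is an asynchronous t\^atonnement in this model in which each node makes $O(\Lambda^2/\eps)$ revisions in expectation. With probability at least $1-\delta$, its final flow $x$ is an $(\eps,\delta)$-solution, and its final prices $p$ satisfy the following conditions.
\begin{enumerate}
\item For every edge $i$, the flow $x_i$ maximizes $V_i(z) + \sum_j \tilde p_{ij}z_j$ over $X_i$, for some prices with $|\tilde p_{ij} - p_j| \le \eps p_j$.
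\item For every node $j$, either $y_j(x) \le \eps v_j(x)$ or $p_jB_j \le \delta W/n$.
\end{enumerate}}

\noindent That is, every edge is optimal at nearly the posted prices, and every node with a nonnegligible price nearly clears.

\subsection{A smooth dual function}
We first attach to each node $j$ a one-node \emph{reserve} edge, which buys at price $2p_j^-$ and sells at price $p_j^+/2$. Its flow set is $[-2B_j, 2B_j]$, its bound is $2B_j$, and its utility is $\min\{-2p_j^-\zeta, \, -p_j^+\zeta/2\}$ at flow $\zeta$. In this section, sums over $i$ include the reserves, and $\tilde V$ is the total utility including the reserves. The symbols $V$, $B_j$, $y_j$ and $v_j$ still refer to the original edges.

\paragraph{Lagrangian.}
Let $s_{ij} = |x_{ij}| + \delta b_{ij}$ and $\ell_{ij} = \log(s_{ij}/(\delta b_{ij}))$, and define
\[
a_j(x) = \delta B_j + \sum_i (x_{ij} - \alpha s_{ij}\ell_{ij}), \qquad t_j(x) = \sum_i s_{ij}.
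\]
Writing $u_j = u_j(p_j)$ for $p_j \in I_j$, and noting that $\ell_{ij} + 3 \le \Lambda$, we have
\begin{equation}\label{eq:ranges}
\alpha(\ell_{ij} + u_j + 3) \le \eps/8, \qquad 3\delta B_j \le t_j \le 4B_j, \qquad |a_j| \le 2t_j.
\end{equation}
For $p$ in the box $I = \prod_j I_j$, set
\[
L_j(x,\pi) = a_j(x)\pi + t_j(x)h_j(\pi), \qquad L(x,p) = \tilde V(x) + \sum_j L_j(x,p_j), \qquad g(p) = \max_x L(x,p),
\]
where the maximum is over the product of the flow sets. The function $L$ is convex in $p$ and strictly concave in $x$. It separates over the edges: edge $i$ trades at the posted prices and pays a small fee $\alpha p_js_{ij}(\ell_{ij} + u_j + 2)$ at each node $j$.

\paragraph{Best responses.}
The maximizer $x = x(p)$ is unique, and so it is continuous in $p$ by compactness and upper semicontinuity. Since
\[
L(x(p),p') - L(x(p),p) \le g(p') - g(p) \le L(x(p'),p') - L(x(p'),p),
\]
the function $g$ is continuously differentiable on $I$, with partial derivatives
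\begin{equation}\label{eq:grad}
G_j = a_j + t_jh_j'(p_j) = \delta B_j + \sum_i \left(x_{ij} - \alpha s_{ij}(\ell_{ij} + u_j + 1)\right).
\end{equation}
By the subdifferential sum rule, $x_i$ maximizes $V_i(z) + \sum_j \tilde p_{ij}z_j$ over $X_i$, where
\begin{equation}\label{eq:marginal}
\tilde p_{ij} = p_j\left(1 - \alpha\sigma_{ij}(\ell_{ij} + u_j + 3)\right)
\end{equation}
and $\sigma_{ij}$ is some subgradient of the absolute value at $x_{ij}$. By~\eqref{eq:ranges}, $|\tilde p_{ij} - p_j| \le \eps p_j/8$, so the first condition of Theorem~3 always holds.

\paragraph{Boundary.}
If $p_j \ge 3p_j^+/4$, the reserve at $j$ sells $2B_j$ units. If $p_j \le 3p_j^-/2$, it buys $2B_j$ units. In both cases it outweighs all other terms in~\eqref{eq:grad}, so
\begin{equation}\label{eq:boundary}
G_j > 0 ~\text{ if }~ p_j \ge 3p_j^+/4, \qquad G_j < 0 ~\text{ if }~ p_j \le 3p_j^-/2.
\end{equation}

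\paragraph{Smoothness.}
The fee makes $g$ smooth at the scale of the current traffic. Let $e_j$ be the $j$th unit vector. If $p$ and $p + de_j$ lie in $I$ and $|d| \le \alpha p_j/8$, then
\begin{equation}\label{eq:smooth}
g(p + de_j) \le g(p) + G_jd + \frac{5t_jd^2}{\alpha p_j},
\end{equation}
where $t_j = t_j(x(p))$. We prove this in appendix~\ref{app:smooth}.

\subsection{Near minimizers are equilibria}\label{sec:near}
Let $p^\star$ minimize $g$ over $I$, and let $\xi = \alpha^3\delta^2W/(30n)$. We show that if
\begin{equation}\label{eq:gap}
g(p) - g(p^\star) \le \xi,
\end{equation}
then $p$ and the flows $x(p)$ on the original edges have all of the properties in Theorem~3.

\paragraph{Small gradient.}
Suppose that $|G_j| > \alpha t_j$ for some $j$. Move $p_j$ by $\alpha^2p_j/10$ against the sign of $G_j$. By~\eqref{eq:boundary}, the new point lies in $I$. By~\eqref{eq:smooth}, $g$ decreases by at least $\alpha^3t_jp_j/20$, which exceeds $\xi$ because $t_jp_j \ge 3\delta^2W/(4n)$. This contradicts~\eqref{eq:gap}, so $|G_j| \le \alpha t_j$ for all $j$. Substituting into~\eqref{eq:grad} gives
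\begin{equation}\label{eq:balance}
-\delta B_j \le \sum_i x_{ij} \le -\delta B_j + \alpha\sum_i s_{ij}(\ell_{ij} + u_j + 2).
\end{equation}
The upper bound, together with~\eqref{eq:marginal} and~\eqref{eq:ranges}, implies that
\begin{equation}\label{eq:money}
\sum_i \tilde p_{ij}x_{ij} \le p_j\left(-\delta B_j + (\eps/8)\, 3\delta B_j\right) \le -\delta p_jB_j/2.
\end{equation}

\paragraph{Utility.}
Extend $z^\star$ by zero on the reserves. At the prices $\tilde p$, each edge weakly prefers $x_i$ to $z_i^\star$, and $\sum_{i,j}\tilde p_{ij}z^\star_{ij} \ge 0$ by the tightened constraints. The reserves contribute at most $\sum_j 4p_j^-B_j = \delta W$ to $\tilde V$. Using~\eqref{eq:money}, we get
\[
V(x) + \delta W \ge \tilde V(x) \ge V^\star_\eps + \frac{\delta}{2}\sum_j p_jB_j.
\]
This proves the utility bound in~\eqref{eq:solution}.

\paragraph{Clearing.}
Since $V(x) - V^\star_\eps \le W$, the same inequality gives $p_j \le p_j^+/4$. Hence no reserve sells, and~\eqref{eq:balance} gives $y_j \ge -\delta B_j$. If $p_jB_j > \delta W/n$, then $p_j > 4p_j^-$, so the reserve at $j$ does not buy either. In this case~\eqref{eq:money} gives $y_j - (\eps/8)v_j \le 0$, which is the second condition of Theorem~3.

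\subsection{The price process}
Node $j$ starts with $p_j = p_j^-$ and $\hat a_j = \hat t_j = \delta B_j$. Between revisions, its price moves toward its target and its ledger decays:
\[
\dot p_j = q_j - p_j, \qquad \dot{\hat a}_j = -\hat a_j, \qquad \dot{\hat t}_j = -\hat t_j.
\]
The decay does not change $q_j$. The node revises when its clock rings, which happens at rate
\[
\rho_j = \frac{16}{\alpha}\left(\frac{q_j}{p_j} + \frac{t_j}{\hat t_j}\right).
\]
Here and below, $a_j$, $t_j$ and $G_j$ are evaluated at the current prices $p$ and flows $x = x(p)$. At a ring, let $w = 1/\rho_j$. The node adds $(wa_j, wt_j)$ to its ledger, computes its new target $q_j'$, and replaces $p_j$ by the projection of $p_j + w(q_j' - q_j)$ onto $I_j$. The process stops at time
\[
\Theta = \log\frac{18nW}{\delta\xi} = O(\Lambda).
\]

\paragraph{Interpretation.}
A node acts often when its price is far below its target, or when its traffic is unusually high, and it then gives each observation proportionally less weight. Since $t_j = \sum_i s_{ij}$, the clock is a superposition of one clock at the node and one at each incident edge. If the node announces $(p_j, q_j, \hat t_j)$ at each revision, no communication is needed between rings.

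\paragraph{Generator.}
For a function $f$ of the state, let $\mathcal{A}f$ be its time derivative between rings, plus the sum over $j$ of $\rho_j$ times its jump at a ring of node $j$. Up to time $\Theta$, prices and targets stay in $I$, and $\hat t_j \ge e^{-\Theta}\delta B_j$. The rates are therefore bounded above and away from zero, and the jumps are bounded. So Dynkin's formula, $\E f(\tau) = f(0) + \E\int_0^\tau \mathcal{A}f$, holds for each of the functions used below.

\paragraph{One revision.}
The definition of $\rho_j$ gives $wq_j/p_j \le \alpha/16$ and $wt_j/\hat t_j \le \alpha/16$. By~\eqref{eq:stable}, $|\log(q_j'/q_j)| \le 1/4$, so $|q_j' - q_j| \le 0.3q_j$. The jump $d$ in the price thus satisfies
\begin{equation}\label{eq:jump}
|d| \le w|q_j' - q_j| \le 0.3wq_j \le \alpha p_j/8.
\end{equation}
If the projection is active, then $p_j$ is close enough to an endpoint for~\eqref{eq:boundary} to apply. In all cases, therefore, $G_jd \le wG_j(q_j' - q_j)$. Moreover,
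\[
\frac{5t_jd^2}{\alpha p_j} \le \frac{5}{\alpha}\cdot\frac{wt_j}{\hat t_j}\cdot\frac{wq_j}{p_j}\cdot\frac{\hat t_j(q_j'-q_j)^2}{q_j}
\le \frac{5\alpha}{256}\cdot\frac{\hat t_j(q_j'-q_j)^2}{q_j} \le M_j(q_j') - M_j(q_j),
\]
where $M_j$ is the function before the revision. The last inequality holds because $q_j$ minimizes $M_j$ on $I_j$, and $M_j'' \ge \alpha\hat t_j/(1.3q_j)$ between $q_j$ and $q_j'$. By~\eqref{eq:smooth}, the jump in $g$ is at most
\begin{equation}\label{eq:gjump}
wG_j(q_j' - q_j) + M_j(q_j') - M_j(q_j).
\end{equation}

\paragraph{Convergence.}
Consider the energy
\[
\mathcal{E} = g(p) - g(p^\star) + \sum_j \left(M_j(p_j^\star) - M_j(q_j)\right).
\]
Each term of the sum is nonnegative. Between rings, the derivative of $\mathcal{E}$ is
\begin{equation}\label{eq:drift}
\sum_j G_j(q_j - p_j) - \sum_j\left(M_j(p_j^\star) - M_j(q_j)\right).
\end{equation}
A ring at node $j$ adds $wL_j(x,\cdot)$ to $M_j$, so the $j$th term of the sum in $\mathcal{E}$ jumps by
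\[
w\left(L_j(x,p_j^\star) - L_j(x,q_j')\right) - \left(M_j(q_j') - M_j(q_j)\right).
\]
Add~\eqref{eq:gjump} and use convexity, in the form $L_j(x,q_j') \ge L_j(x,p_j) + G_j(q_j' - p_j)$. The jump in $\mathcal{E}$ is then at most
\[
w\left(G_j(p_j - q_j) + L_j(x,p_j^\star) - L_j(x,p_j)\right).
\]
Multiplying by $\rho_j = 1/w$, summing over $j$ and adding~\eqref{eq:drift}, the terms containing $G_j$ cancel. Since $L(x,p) = g(p)$ and $L(x,p^\star) \le g(p^\star)$, we are left with
\[
\mathcal{A}\mathcal{E} \le -\mathcal{E}, \qquad \text{and so} \qquad \E\mathcal{E}(\Theta) \le e^{-\Theta}\mathcal{E}(0).
\]
By~\eqref{eq:h} and~\eqref{eq:ranges}, we have $g(p^-) \le V(0) + W + 3\delta W$ and $g(p^\star) \ge L(0,p^\star) \ge V(0)$. Each term of the sum is initially at most $\delta B_jp_j^+ = 16W$. Thus $\mathcal{E}(0) \le 18nW$ and $\E\mathcal{E}(\Theta) \le \delta\xi$. By Markov's inequality,~\eqref{eq:gap} holds at time $\Theta$ with probability at least $1-\delta$, and \S\ref{sec:near} applies.

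\paragraph{Counting revisions.}
The two terms in the rate are paid for by the growth of $\log p_j$ and $\log\hat t_j$. By~\eqref{eq:jump}, a ring changes $\log p_j$ by at most $wq_j/(2p_j)$. It increases $\log\hat t_j$ by at least $wt_j/(2\hat t_j)$. Hence
\[
\mathcal{A}\log p_j \ge \frac{q_j}{2p_j} - 1, \qquad \mathcal{A}\log\hat t_j \ge \frac{t_j}{2\hat t_j} - 1.
\]
The net increase in $\log p_j$ is at most $\Lambda$. Since $\mathcal{A}\hat t_j = t_j - \hat t_j \le 4B_j - \hat t_j$, we have $\E\hat t_j(\Theta) \le 4B_j$. By Jensen's inequality, the expected increase in $\log\hat t_j$ is then at most $\log(4/\delta) \le \Lambda$. The expected number of revisions at node $j$ is therefore
\[
\E\int_0^\Theta \rho_j \le \frac{64}{\alpha}(\Theta + \Lambda) = O(\Lambda^2/\eps),
\]
which completes the proof of Theorem~3.

\section{Conclusion}
We have shown that the rate of t\^atonnement on bounded convex flow networks depends on what is counted. For fixed $\eps$ and messages of polynomial length, the best possible worst-case shortfall $\delta$ after $r$ rounds is about $1/r$, up to logarithmic factors, until $r$ reaches about $n^{1/3}$. The number of price revisions per node, on the other hand, need only be polylogarithmic in $n$ and $1/\delta$. In the continuous time model it is also nearly linear in $1/\eps$.

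\paragraph{Future work.}
Three questions remain open. First, our lower bound uses very large edges. Do polylogarithmically many rounds with short messages suffice when every edge meets a bounded number of nodes? Second, our bounds do not match when $\delta$ is much smaller than $n^{-1/3}$. What is the right exponent of $n$ there? Finally, we have not proved a lower bound on revisions. Is the dependence on $\eps$ in Theorem~3 optimal, and can it be attained with a comparable number of edge subproblem solves?

\appendix

\section{Round elimination}\label{app:elim}
We prove~\eqref{eq:elim} by induction on $H$. By averaging, we may fix all random bits of the protocol. If $H = 1$, the only pointer belongs to the silent player, so the guess is correct with probability $1/2$.

\paragraph{The first message says little.}
Let $H > 1$. By symmetry, suppose Alice speaks first, so that Bob holds the root pointer $J$. Alice's input consists of independent parts $A_1, \dots, A_N$, one for each subtree below the first band. Her first message $Z$ has $S'$ bits, so the mutual informations satisfy $\sum_{k=1}^N I(A_k; Z) \le S'\log 2$. Let $\Delta(k,z)$ be the total variation distance between the law of $A_k$ given $Z = z$ and the uniform law. Since $J$ is uniform and independent of Alice's input, the inequalities of Pinsker and Jensen give $\E\Delta(J,Z) \le \sqrt{S'/N}$.

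\paragraph{Removing it.}
Let $P$ be the success probability, and let $P(k,z)$ be the success probability given $J = k$ and $Z = z$. Some pair $(k,z)$ has $P(k,z) - \Delta(k,z) \ge P - \sqrt{S'/N}$. Given an instance with $H-1$ bands, the players place it in subtree $k$. Bob sets $J = k$ and samples his other pointers uniformly. Alice samples her other pointers conditionally on $A_k$ and on $Z = z$, acting arbitrarily if this event is impossible. They then run the protocol from its second message.

If $A_k$ had its conditional law, they would succeed with probability $P(k,z)$. On uniform inputs they therefore succeed with probability at least $P - \sqrt{S'/N}$. The new protocol has $H-1$ messages and is started by Bob, who does not own its first band. The induction hypothesis now gives~\eqref{eq:elim}.

\section{Smoothness of the dual function}\label{app:smooth}
We prove~\eqref{eq:smooth}. Fix $j$, let $x = x(p)$, and let $z$ be any point in the product of the flow sets. Write $\Delta_i = |z_{ij} - x_{ij}|$, and let $s_{ij}$ be evaluated at $x$.

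\paragraph{Cost of changing the flow.}
For a constant $\gamma > 0$, write
\[
(|\zeta| + \gamma)\log(1 + |\zeta|/\gamma) = |\zeta| + \psi(\zeta).
\]
The function $\psi$ is twice continuously differentiable, with $\psi''(\zeta) = 1/(|\zeta| + \gamma)$. For $\gamma = \delta b_{ij}$, this second derivative is at least $1/(s_{ij} + \Delta_i)$ between $x_{ij}$ and $z_{ij}$. The function $L(\cdot,p)$ remains concave after the corresponding terms $-\alpha p_j\psi$ are removed. Since $x$ is its maximizer, it follows that
\[
L(z,p) \le g(p) - \alpha p_j\sum_i \frac{\Delta_i^2}{2(s_{ij} + \Delta_i)}.
\]

\paragraph{Gain from changing the price.}
By~\eqref{eq:ranges}, for each $\pi \in I_j$ the derivative $\partial_\pi L_j(z,\pi)$ is $2$-Lipschitz in each $z_{ij}$. Also, $h_j'' \le 2\alpha/p_j$ between $p_j$ and $p_j + d$. Hence
\[
L(z, p + de_j) - L(z,p) \le G_jd + \frac{\alpha t_jd^2}{p_j} + 2|d|\sum_i \Delta_i.
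\]

\paragraph{Combining the two.}
Let $\kappa = |d|/p_j \le \alpha/8$. The quantity
\[
2\kappa\Delta_i - \frac{\alpha\Delta_i^2}{2(s_{ij} + \Delta_i)}
\]
is nonpositive if $\Delta_i \ge s_{ij}$. Otherwise, it is at most $2\kappa\Delta_i - \alpha\Delta_i^2/(4s_{ij}) \le 4\kappa^2s_{ij}/\alpha$. Adding the two bounds above gives
\[
L(z, p + de_j) \le g(p) + G_jd + \left(\alpha + \frac{4}{\alpha}\right)\frac{t_jd^2}{p_j},
\]
and maximizing over $z$ proves~\eqref{eq:smooth}.

\end{document}
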